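\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Gau}{\mathcal{N}}
\newcommand{\rb}{\rho_{\mathrm{b}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Blowing-Up Lemma for Downward-Closed Families of Patterns, Tight up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jakhar \emph{et al.} (2026) studied isoperimetry on the hypercube with Hamming distance replaced by a prescribed family of difference patterns. We study the blowing-up problem in this setting. Changing a set of coordinates is charged an arbitrary monotone subadditive cost, which includes the graph distance generated by any downward-closed family. For every such cost on $n$ coordinates and every $t\geq4$, we determine, up to a factor $O(\log^3 n)$, the largest possible distance between two events of probability at least $e^{-t}$ in a product space. The answer is a second-moment parameter of the cheap sets. Up to the same factor, it is attained on the binary hypercube by intersections of weighted majorities. We deduce the vertex expansion of the graph generated by any downward-closed family, again up to $O(\log^3 n)$. We also show that, for $4\leq t\leq m$, any two events of probability at least $e^{-t}$ for a random graph with independent edges on $m$ vertices contain graphs that differ only inside a set of $O(t^{1/3}m^{2/3}\log^3 m)$ vertices. Both exponents are optimal.
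\end{abstract}

\section{Introduction}
Two events of probability at least $e^{-t}$ in a product of $n$ probability spaces contain points that differ in $O(\sqrt{tn})$ coordinates. This is the blowing-up lemma~\cite{AGK76}, in the form that Marton~\cite{Marton86} derived from an information inequality. It underlies strong converses in information theory and the method of bounded differences~\cite{McDiarmid89,BLM13}. On the uniform hypercube, Harper's theorem~\cite{Harper66} identifies Hamming balls as the extremal sets.

These results see only how many coordinates change. Jakhar, Kurri, Chillara and Prabhakaran~\cite{JKCP26}, extending work of Sason~\cite{Sason22}, join two points of $\{-1,1\}^n$ when the set on which they differ belongs to a given family $\F$. They compare this step with the passage from threshold adversaries to the adversary structures of Hirt and Maurer~\cite{HM97}, which are the downward-closed families. From the fractional Shearer inequality~\cite{MT10} they obtain an edge-isoperimetric bound, and they suggest looking for a wider theory of functional inequalities for families.

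Here we treat vertex isoperimetry and concentration for every downward-closed family. More generally, we let a change of the coordinates in $S$ cost $\phi(S)$, where $\phi$ is monotone and subadditive, and ask how far apart two large events can be.

Two general upper bounds are available. For a fractional covering $\alpha$, Shearer's inequality and Herbst's argument give a bound of order $(t\sum_S\alpha(S)\phi(S)^2)^{1/2}$. Talagrand's convex distance inequality~\cite{Talagrand95} connects a typical point to a large event by a random pattern $S$ with $\sum_i\Prb(i\in S)^2=O(t)$. Both can miss the truth by a power of $n$. For instance, let the coordinates be the pairs of an $m$-element vertex set, and let $\phi(S)$ count the vertices that $S$ touches. Then $\phi(S)^2\geq2|S|$, so the first bound is at least of order $m$. The second allows $S$ to be a random perfect matching, which touches every vertex. Neither improves on the trivial bound, whereas the answer for constant $t$ turns out to be $m^{2/3}$ up to logarithms.

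We prove the following.
\begin{itemize}[leftmargin=*]
\item For every monotone subadditive $\phi$ and every $t\geq4$, the largest distance between events of probability at least $e^{-t}$ equals, within a factor $O(\log^3n)$, a combinatorial parameter $\sigma$ (Theorem~\ref{thm:main}). This parameter is the cost needed to find, inside every set $T$ of coordinates, a random subset of size about $\sqrt{t|T|}$ whose independent copies overlap little.
\item Within the same factor, the uniform hypercube is the worst product space, and intersections of weighted majorities are extremal. They take the place of Harper's Hamming balls. A further consequence is that concentration at one probability level implies Gaussian tails beyond that level, with the same loss (Corollary~\ref{cor:tails}).
\item For downward-closed $\F$, we determine the vertex expansion of the graph considered in \cite{JKCP26} within a factor $O(\log^3n)$ (Theorem~\ref{thm:vertex}). For the random graph problem above and $4\leq t\leq m$, we show that the distance is $t^{1/3}m^{2/3}$ up to logarithmic factors (Theorem~\ref{thm:graph}).
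\end{itemize}
We do not know whether the logarithmic factors are needed, and we make no claim about families that are not downward closed.

The overlap condition that defines $\sigma$ is the second-moment condition of combinatorial hypothesis testing~\cite{ABDL10}, and its scaling is the square-root law of covert communication~\cite{BGT13}. There it shows that one particular perturbation cannot be detected. Here it is shown to control all Lipschitz functions, and also to be necessary. The statement is similar in spirit to the characterization of thresholds by spread measures~\cite{FKNP21}, although the proofs are unrelated.

\section{Preliminaries}
\textit{Notation}: Logarithms are natural, $[1:n]=\{1,\ldots,n\}$, and
\begin{align}
\ell:=1+\ln n.
\end{align}
The letters $c,C$ stand for positive absolute constants. We write $\Delta(x,y)=\{i:x_i\neq y_i\}$ and $x(T)=\sum_{i\in T}x_i$, and $\|\cdot\|$ is the Euclidean norm. In any dimension, $\mu$ is the uniform law on the hypercube and $\Gau$ is the standard Gaussian law. Relative entropy is $D(\cdot\|\cdot)$. A prime on a random object denotes an independent copy.

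\begin{definition}[Cost and Separation]
A cost is a function $\phi:2^{[1:n]}\to[0,\infty)$ with $\phi(\emptyset)=0$ and $\phi(S)\leq\phi(S\cup T)\leq\phi(S)+\phi(T)$ for all $S,T$. It defines the pseudometric $d(x,y)=\phi(\Delta(x,y))$ on any product of $n$ sets. Put $d(A,B)=\min_{x\in A,y\in B}d(x,y)$.
\begin{enumerate}[leftmargin=*]
\item $\rho(t)$ is the maximum of $d(A,B)$ over all products of $n$ probability spaces and all events $A,B$ of probability at least $e^{-t}$.
\item $\rb(t)$ is the same maximum for the single space $(\{-1,1\}^n,\mu)$.
\end{enumerate}
\end{definition}

These extrema exist because $\phi$ takes finitely many values. If $\F$ is downward closed and covers $[1:n]$, let $\phi_\F(S)$ be the least number of members of $\F$ whose union is $S$. This is a cost, and $d$ is then the distance in the graph that joins $x\neq y$ when $\Delta(x,y)\in\F$.

Besides standard facts, we use three published results.

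\begin{theorem}\label{thm:tools}\leavevmode
\begin{enumerate}[leftmargin=*]
\item \emph{(Talagrand~\cite{Talagrand96})} Every law $\nu$ on $\R^N$ satisfies $W_2(\nu,\Gau)^2\leq2D(\nu\|\Gau)$, where $W_2$ is the quadratic Wasserstein distance.
\item \emph{(Guo, Shamai and Verd\'u~\cite{GSV05})} Let $V$ be a random vector with finitely many values, let $G\sim\Gau$ be independent of $V$, and put $Q(s)=\E\|\E[V\mid\sqrt{s}V+G]\|^2$. Then $Q$ is nondecreasing, and the law of $V+G$ has relative entropy $\frac12\int_0^1Q(s)\,ds$ with respect to $\Gau$.
\item \emph{(Pl\"unnecke's inequality, in the form of Petridis~\cite{Petridis12})} If $A,F$ are finite nonempty subsets of an abelian group and $|A+F|\leq K|A|$, then some nonempty $A_*\subseteq A$ satisfies $|A_*+kF|\leq K^k|A_*|$ for all $k\geq0$.
\end{enumerate}
\end{theorem}

\section{A Characterization of the Separation}
We define two parameters of a cost. The first gives upper bounds on $\rho$ and the second gives lower bounds.

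\begin{definition}[Covert Subsets]
Let $\tau>0$ and $T\subseteq[1:n]$. A random subset $S$ of $T$ is $\tau$-covert if
\begin{align}\label{eq:covert}
\E|S|\geq\tfrac1{16}\min\{|T|,\sqrt{\tau|T|}\}\qquad\text{and}\qquad\E\,2^{|S\cap S'|}\leq e^{\tau}.
\end{align}
Let $\sigma(\tau)$ be the least $k$ such that every $T\subseteq[1:n]$ has a $\tau$-covert subset with $\phi(S)\leq k$ almost surely.
\end{definition}

A covert subset always exists: keep each element of $T$ independently with probability $\min\{1,\sqrt{\tau/|T|}\}$. Correlated choices can be far cheaper. To explain the name, overwrite the coordinates in $S$ of a uniform sign vector by $1$. The resulting law has $\chi^2$-divergence $\E2^{|S\cap S'|}-1$ from $\mu$.

\begin{definition}[Quorum Systems]
A quorum system is a finite set $\Q$ of nonzero vectors in $[0,\infty)^n$. Its strength is the least cost of a set that meets the support of every $w\in\Q$. Its unanimity event is
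\begin{align}
A(\Q)=\{x\in\{-1,1\}^n:\ip{w}{x}>0\ \text{for all }w\in\Q\}.
\end{align}
Let $\kappa(t)$ be the largest strength of a quorum system with $\mu(A(\Q))\geq e^{-t}$.
\end{definition}

\begin{theorem}\label{thm:main}
For every cost on $[1:n]$ and every $t\geq4$,
\begin{align}
\sigma(t/\ell)\leq\kappa(t)\leq\rb(t)\leq\rho(t)\leq C\ell^3\sigma(t/\ell).
\end{align}
\end{theorem}

The third inequality holds by definition. For the second, note that if $x\in A(\Q)$ and $y\in-A(\Q)$, then $\Delta(x,y)$ meets the support of every $w\in\Q$. The outer inequalities are the next two theorems, the first of them applied with $\tau=t/\ell$.

\begin{theorem}\label{thm:upper}
For every cost on $[1:n]$, every $t\geq1$ and every $\tau>0$,
\begin{align}
\rho(t)\leq C\ell^2\big(\ell+\sqrt{t/\tau}\big)\sigma(\tau).
\end{align}
\end{theorem}

The proof, given in Appendix~\ref{app:upper}, bounds the relative entropy of the Gibbs measure of a Lipschitz function. After some coordinates are fixed, a logarithmic fraction of this entropy is visible in the mean vector. A covert shift along the mean then behaves, to first order, like a deterministic shift and raises the partition function. The Lipschitz condition limits how much it can rise.

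\begin{theorem}\label{thm:lower}
For every cost on $[1:n]$ and every $t\geq4$, we have $\sigma(t/\ell)\leq\kappa(t)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A minimax argument turns the absence of strong quorum systems into a random nonnegative vector that has cheap support and is a conditional mean of a nearly uniform sign vector. Nonnegativity yields a recursion for all moments of the overlap of two copies.

\begin{corollary}\label{cor:tails}
For every cost on $[1:n]$ and $t\geq s\geq4$, we have $\rho(t)\leq r:=C\ell^3\sqrt{t/s}\,\rb(s)$. Hence, if $X_1,\ldots,X_n$ are independent and $f$ is measurable with $|f(x)-f(y)|\leq\phi(\Delta(x,y))$, then $f(X)$ differs from its median by more than $r$ with probability less than $2e^{-t}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $\tau=s/\ell$, and use $\sigma(s/\ell)\leq\rb(s)$. If $M$ is a median, every point of $\{f>M+r\}$ is at distance more than $\rho(t)$ from $\{f\leq M\}$. So the former event has probability less than $e^{-t}$. The lower tail is symmetric.
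\end{proof}

It is not enough that every $T$ contain a cheap set of size $\sqrt{|T|}$. Dropping the overlap condition from \eqref{eq:covert} can change the answer by a power of $n$.

\begin{example}
Arrange $n=a^3$ coordinates in $a$ rows of length $a^2$. Let $\F$ consist of the sets that lie in one row and the sets that meet each row at most once. Every $T$ contains a member of $\F$ of size at least $\sqrt{|T|}$. Now let $f(x)$ be the sum, over the rows $R$, of $x(R)/a$ truncated to $[-1,1]$. Changing a member of $\F$ changes $f$ by at most $2$. Under $\mu$, the $a$ summands are independent, symmetric and bounded, with variances bounded away from $0$. For large $a$, the central limit theorem therefore gives $\rb(4)\geq c\sqrt a=cn^{1/6}$ for the cost $\phi_\F$.
\end{example}

\section{Combinatorial Applications}
\subsection{A Vertex-Isoperimetric Inequality on the Binary Hypercube}
For $A\subseteq\{-1,1\}^n$, let $\partial_\F A$ be the set of $y\notin A$ such that $\Delta(x,y)\in\F$ for some $x\in A$. This is the vertex boundary in the graph whose edge boundary is bounded in \cite{JKCP26}.

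\begin{theorem}\label{thm:vertex}
Let $\F$ be downward closed and cover $[1:n]$, and let $\sigma=\sigma(4/\ell)$ for the cost $\phi_\F$. Every $A$ with $0<\mu(A)\leq\frac12$ satisfies
\begin{align}
|\partial_\F A|\geq\frac{c}{\ell^3\sigma}\,|A|\sqrt{\ln\frac1{\mu(A)}},
\end{align}
and some $A$ with $e^{-4}\leq\mu(A)\leq\frac12$ satisfies $|\partial_\F A|\leq C|A|/\sigma$.
\end{theorem}

We prove this in Appendix~\ref{app:vertex}.

\begin{remark}
Theorem~\ref{thm:main} also applies to one-round coin flipping against an adversary who first sees all the independent messages, as in \cite{GKP15}, and then rewrites those of $k$ coalitions from $\F$. Suppose that each of the two outcomes must survive every such attack with probability at least $e^{-t}$, where $t\geq4$. This requires $k<\rho(t)$, whatever the message lengths. It is achievable with one-bit messages when $2k<\kappa(t)$: output $1$ exactly when $d(x,A(\Q))\leq k$, for an optimal $\Q$. The two thresholds differ by a factor $O(\ell^3)$.
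\end{remark}

\subsection{Editing a Random Graph Inside a Small Vertex Set}
\begin{theorem}\label{thm:graph}
Let the $n=\binom m2$ coordinates be the pairs of an $m$-element vertex set, and let $\phi(S)$ be the number of vertices incident with $S$. For $4\leq t\leq m$,
\begin{align}
\frac{c\,t^{1/3}m^{2/3}}{\ln m}\leq\rb(t)\leq\rho(t)\leq C\,t^{1/3}m^{2/3}\ln^3m.
\end{align}
\end{theorem}

In particular, suppose that a graph parameter changes by at most $|U|$ whenever only the edges inside a vertex set $U$ are modified. In any random graph with independent edges, it deviates from its median by $O(t^{1/3}m^{2/3}\ln^3m)$ except with probability $2e^{-t}$. The covert sets that prove the upper bound are sparse subgraphs planted on a random vertex set; see Appendix~\ref{app:graph}.

\begin{thebibliography}{99}
\bibitem{AGK76} R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~34, 1976.
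\bibitem{Marton86} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.
\bibitem{McDiarmid89} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Harper66} L.~H. Harper, ``Optimal numberings and isoperimetric problems on graphs,'' \emph{J. Combin. Theory}, vol.~1, 1966.
\bibitem{JKCP26} G.~Jakhar, G.~R. Kurri, S.~Chillara, and V.~M. Prabhakaran, ``On Han- and Shearer-type information inequalities: Equality conditions and combinatorial applications,'' arXiv preprint, Oct. 2026.
\bibitem{Sason22} I.~Sason, ``Information inequalities via submodularity and a problem in extremal graph theory,'' \emph{Entropy}, vol.~24, 2022.
\bibitem{HM97} M.~Hirt and U.~Maurer, ``Complete characterization of adversaries tolerable in secure multi-party computation,'' in \emph{Proc. PODC}, 1997.
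\bibitem{MT10} M.~Madiman and P.~Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{Talagrand95} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, 1995.
\bibitem{ABDL10} L.~Addario-Berry, N.~Broutin, L.~Devroye, and G.~Lugosi, ``On combinatorial testing problems,'' \emph{Ann. Statist.}, vol.~38, 2010.
\bibitem{BGT13} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{FKNP21} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, 2021.
\bibitem{Talagrand96} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
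\bibitem{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Petridis12} G.~Petridis, ``New proofs of Pl\"unnecke-type estimates for product sets in groups,'' \emph{Combinatorica}, vol.~32, 2012.
\bibitem{GKP15} S.~Goldwasser, Y.~T. Kalai, and S.~Park, ``Adaptively secure coin-flipping, revisited,'' in \emph{Proc. ICALP}, 2015.
\bibitem{Samson03} P.-M. Samson, ``Concentration inequalities for convex functions on product spaces,'' in \emph{Stochastic Inequalities and Applications}. Birkh\"auser, 2003.
\bibitem{Montanari08} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{EM22} A.~El~Alaoui and A.~Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
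\bibitem{LT91} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The first lemma moves relative entropy into the mean.

\begin{lemma}\label{lem:restrict}
Let $Y$ have law $\nu$ on $\{-1,1\}^N$. There are $R\subseteq[1:N]$ and a value $y_R$ of $Y_R$ such that
\begin{align}
\sum_{i\notin R}\big(\E[Y_i\mid Y_R=y_R]\big)^2\geq\frac{D(\nu\|\mu)}{1+\ln N}.
\end{align}
\end{lemma}
\begin{proof}
Let $R_j$ be a uniformly random $j$-subset of $[1:N]$. The chain rule, averaged over all orders of the coordinates, gives
\begin{align}
D(\nu\|\mu)=\sum_{j=0}^{N-1}\frac1{N-j}\,\E_{R_j}\sum_{i\notin R_j}\big(\ln2-H(Y_i\mid Y_{R_j})\big).
\end{align}
The weights $1/(N-j)$ add up to at most $1+\ln N$. A sign with mean $\beta$ has entropy at least $\ln2-\beta^2$, because relative entropy is at most $\chi^2$-divergence. Averaging gives the claim.
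\end{proof}

The next lemma is the main estimate. Its proof borrows two known devices: bounding a convex function from below by transport (see \cite{Samson03}), and reducing posterior fluctuations by side observations~\cite{Montanari08,EM22}.

\begin{lemma}\label{lem:mean}
Let $\nu\propto e^g\mu$ be a law on $\{-1,1\}^N$ with mean $\beta$ and $D(\nu\|\mu)\leq D$. Let $V$ be a random vector in $\R^N$ with finitely many values and $\E e^{\ip{V}{V'}}\leq e^\tau$, where $\tau>0$. Suppose that $|g(x)-g(y)|\leq h$ whenever $\Delta(x,y)$ lies in the support of some value of $V$. Then
\begin{align}
\ip{\beta}{\E V}^2\leq40h\big(\tau+\sqrt{\tau D}\big).
\end{align}
\end{lemma}
\begin{proof}
For $z\in\R^N$ let $F(z)=\frac{d\nu}{d\mu}(\operatorname{sgn}z)$, and put $\tilde\nu=F\Gau$. Then $D(\tilde\nu\|\Gau)\leq D$, and $\tilde\nu$ has mean $\tilde\beta=\sqrt{2/\pi}\,\beta$. Put $a=\ip{\tilde\beta}{\E V}$. The case $a=0$ is trivial, and replacing $V$ by $-V$ if necessary we may assume $a>0$. Fix $\lambda\in(0,\frac12]$.

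\emph{Step 1: an inequality for an arbitrary prior.} Let $\pi$ be any law on the values of $V$, and in this step let $V\sim\pi$. Let $Z=\lambda V+G$ with $G\sim\Gau$ independent of $V$. The density of $Z$ with respect to $\Gau$ is
\begin{align}
L(z)=\E_\pi\exp\big(\lambda\ip{V}{z}-\lambda^2\|V\|^2/2\big).
\end{align}
The function $\ln L$ is convex, with gradient $\lambda\hat v(z)$, where $\hat v(z)=\E[V\mid Z=z]$. Write
\begin{align}
v_\pi=\E_\pi V,\qquad s_\pi=\E\|\hat v(Z)-v_\pi\|^2,\qquad D_\pi=\E\ln L(Z)=D(L\Gau\|\Gau).
\end{align}
The signs of $G+\lambda V$ and $G$ differ only on the support of $V$. Hence
\begin{align}\label{eq:annealed}
\int L\,d\tilde\nu=\E F(G+\lambda V)\leq e^h\,\E F(G)=e^h.
\end{align}
By Theorem~\ref{thm:tools}(1) and the triangle inequality for $W_2$, we can couple $Y\sim\tilde\nu$ with $Z$ so that $(\E\|Y-Z\|^2)^{1/2}\leq\sqrt{2D}+\sqrt{2D_\pi}$. Then
\begin{align}
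h&\geq\E\ln L(Y)\label{eq:m1}\\
&\geq D_\pi+\lambda\E\ip{\hat v(Z)}{Y-Z}\label{eq:m2}\\
&\geq D_\pi+\lambda\ip{v_\pi}{\tilde\beta-\lambda v_\pi}-\lambda\sqrt{s_\pi}\big(\sqrt{2D}+\sqrt{2D_\pi}\big)\label{eq:m3}\\
&\geq\lambda\ip{v_\pi}{\tilde\beta}-\lambda^2\big(\|v_\pi\|^2+s_\pi\big)-\lambda\sqrt{2Ds_\pi}.\label{eq:m4}
\end{align}
Here \eqref{eq:m1} is Jensen's inequality applied to \eqref{eq:annealed}, and \eqref{eq:m2} is convexity. For \eqref{eq:m3}, split $\hat v=v_\pi+(\hat v-v_\pi)$ and use Cauchy--Schwarz on the second part. For \eqref{eq:m4}, use $\lambda\sqrt{2s_\pi D_\pi}\leq D_\pi+\lambda^2s_\pi/2$.

\emph{Step 2: choice of the prior.} Now let $V$ have its given law, and let $Q$ be as in Theorem~\ref{thm:tools}(2). The density of $V+G$ with respect to $\Gau$ has second moment $\E e^{\ip{V}{V'}}$. Its relative entropy is therefore at most $\tau$, and monotonicity of $Q$ gives $Q(\frac12)\leq4\tau$.

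Let $Z_i=\lambda V+G_i$, $i\geq1$, with independent standard Gaussian vectors $G_i$. Since $Z_1+\cdots+Z_j$ is a sufficient statistic,
\begin{align}
Q_j:=\E\|\E[V\mid Z_1,\ldots,Z_j]\|^2=Q(j\lambda^2).
\end{align}
Put $J=\lfloor1/(2\lambda^2)\rfloor\geq1/(4\lambda^2)$. As $0\leq Q_0\leq\cdots\leq Q_J\leq4\tau$, some $j<J$ satisfies $Q_{j+1}-Q_j\leq16\lambda^2\tau$. Take $\pi$ to be the posterior law of $V$ given $Z_1,\ldots,Z_j$. For this prior, $\hat v(Z_{j+1})=\E[V\mid Z_1,\ldots,Z_{j+1}]$. Averaging over $Z_1,\ldots,Z_j$, we get
\begin{align}
\E v_\pi=\E V,\qquad\E s_\pi=Q_{j+1}-Q_j,\qquad\E\big(\|v_\pi\|^2+s_\pi\big)=Q_{j+1}.
\end{align}
Averaging \eqref{eq:m4} and using concavity of the square root now gives
\begin{align}\label{eq:quad}
h\geq\lambda a-\lambda^2\big(4\tau+\sqrt{32\tau D}\big)\geq\lambda a-\lambda^2B,\qquad B:=6\big(\tau+\sqrt{\tau D}\big).
\end{align}
We have $\|\E V\|^2\leq\tau$ by Jensen's inequality and $\|\tilde\beta\|^2\leq2D$ by Theorem~\ref{thm:tools}(1). So $a\leq B$, and we may take $\lambda=a/(2B)$ in \eqref{eq:quad}. This yields $a^2\leq4Bh$, which implies the claim because $12\pi<40$.
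\end{proof}

From now on write $\sigma=\sigma(\tau)$. Consider a hypercube of dimension $N=nb$ whose coordinates form $n$ blocks of $b$ bits. Give it the pseudometric $d(x,y)=\phi(\{i:x\text{ and }y\text{ differ in block }i\})$. For a function $g$ on it, let $\nu_g\propto e^g\mu$.

\begin{lemma}\label{lem:gibbs}
Let $M=32000\,\ell(1+\ln N)\sigma$. For every $1$-Lipschitz function $f$ on this hypercube and every $\theta\geq0$,
\begin{align}
D(\nu_{\theta f}\|\mu)\leq M\theta+M^2\theta^2/\tau.
\end{align}
\end{lemma}
\begin{proof}
Fix $\theta$. Let $D$ be the maximum of the left side over all $1$-Lipschitz $f$; it is attained, since these functions form a compact set modulo constants. Assume $D>0$. Apply Lemma~\ref{lem:restrict} to a maximizer $f$, and let $f_*(x)=f(y_R,x_{R^{\mathrm c}})$. This function is $1$-Lipschitz because $\phi$ is monotone. The law $\nu=\nu_{\theta f_*}$ is the product of the uniform law on the coordinates in $R$ and the conditional law of $\nu_{\theta f}$ given $y_R$. Thus $D(\nu\|\mu)\leq D$ by maximality, while the mean $\beta$ of $\nu$ satisfies $\|\beta\|^2\geq D/(1+\ln N)$.

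Let $\beta^{(i)}\in\R^N$ be the part of $\beta$ in block $i$, and let $\eta_1\geq\cdots\geq\eta_n$ be the norms of these parts in decreasing order. Then $\|\beta\|^2\leq\ell\max_jj\eta_j^2$. So there are $T\subseteq[1:n]$ and $\eta>0$ with
\begin{align}\label{eq:level}
\|\beta^{(i)}\|\geq\eta\quad(i\in T),\qquad\eta^2|T|\geq\frac{D}{\ell(1+\ln N)}.
\end{align}
The vectors $u_i=\beta^{(i)}/\|\beta^{(i)}\|$, $i\in T$, are orthonormal. Let $S$ be a $\tau$-covert subset of $T$ with $\phi(S)\leq\sigma$.

If $|T|\geq\tau$, put $V=\sqrt{\ln2}\,\sum_{i\in S}u_i$, so that $e^{\ip{V}{V'}}=2^{|S\cap S'|}$. If $|T|<\tau$, fix a value $S_0$ of $S$ with $|S_0|\geq|T|/16$, and let $V$ be the constant vector $\sqrt{\tau/|S_0|}\,\sum_{i\in S_0}u_i$. In both cases
\begin{align}
\E e^{\ip{V}{V'}}\leq e^\tau,\qquad\ip{\beta}{\E V}\geq\eta\sqrt{\tau|T|}/20.
\end{align}
Lemma~\ref{lem:mean} applies with $h=\theta\sigma$. Together with \eqref{eq:level}, it gives
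\begin{align}
D\leq\frac{M\theta}2\Big(1+\sqrt{D/\tau}\Big)\leq\frac{M\theta}2+\frac D2+\frac{M^2\theta^2}{8\tau},
\end{align}
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Trivial ranges.} We always have $\rho(t)\leq\phi([1:n])$. Taking $T=\{i\}$ shows $\phi(\{i\})\leq\sigma$, so $\phi([1:n])\leq n\sigma$. This settles the cases $\sigma=0$ and $t\geq n^2\tau$. If $\tau\geq n$, every $T$ contains a set of cost at most $\sigma$ and size at least $|T|/16$. Removing such sets repeatedly gives $\phi([1:n])\leq16\ell\sigma$. We may therefore assume $\sigma>0$, $\tau<n$ and $t<n^3$.

\emph{Reduction to a hypercube.} Let $A,B$ be events of probability at least $e^{-t}$ in $\prod_i(\Omega_i,P_i)$. Let $b$ be the least integer with $2^b\geq16ne^t$, and put $N=nb$. Then $1+\ln N\leq C\ell$. Draw independent samples $\omega_{i,z}\sim P_i$ for $i\in[1:n]$ and $z\in\{-1,1\}^b$. Map the point of $\{-1,1\}^N$ with blocks $z_1,\ldots,z_n$ to $(\omega_{i,z_i})_i$, and let $\hat A,\hat B$ be the preimages of $A,B$.

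We have $\E\mu(\hat A)=\Prb(A)$. Two points that differ in every block have independent images, so $\operatorname{Var}\mu(\hat A)\leq n2^{-b}\Prb(A)$. By Chebyshev's inequality, $\mu(\hat A)<\Prb(A)/2$ with probability at most $\frac14$, and the same holds for $B$. Fix samples for which $\mu(\hat A),\mu(\hat B)\geq e^{-t}/2$. Monotonicity of $\phi$ gives $r:=d(\hat A,\hat B)\geq d(A,B)$.

\emph{Herbst's argument.} The function $f=d(\cdot,\hat B)$ is $1$-Lipschitz. Put $\Lambda(\theta)=\ln\E_\mu e^{\theta f}+\ln\E_\mu e^{-\theta f}$. Restricting the two expectations to $\hat A$ and $\hat B$ respectively shows that
\begin{align}\label{eq:h1}
\Lambda(\theta)\geq\theta r-2t-2\ln2\geq\theta r-4t.
\end{align}
By Lemma~\ref{lem:gibbs} for $f$ and $-f$,
\begin{align}\label{eq:h2}
\frac{d}{d\theta}\frac{\Lambda(\theta)}\theta=\frac{D(\nu_{\theta f}\|\mu)+D(\nu_{-\theta f}\|\mu)}{\theta^2}\leq\frac{2M}\theta+\frac{2M^2}\tau.
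\end{align}
Let $\theta_0=\min\{1,\sqrt\tau\}/(16M)$ and $\theta_1=\sqrt{t\tau}/M\geq\theta_0$. At $\theta_0$ both relative entropies are at most $\frac18$. By Pinsker's inequality, $\nu_{\theta_0f}$ and $\nu_{-\theta_0f}$ are then within total variation distance $\frac12$ of each other. Therefore
\begin{align}
e^{-\Lambda(\theta_0)/2}=\sum_x\sqrt{\nu_{\theta_0f}(x)\nu_{-\theta_0f}(x)}\geq\sum_x\min\{\nu_{\theta_0f}(x),\nu_{-\theta_0f}(x)\}\geq\tfrac12,
\end{align}
so $\Lambda(\theta_0)\leq2$. Integrating \eqref{eq:h2} from $\theta_0$ to $\theta_1$ and using \eqref{eq:h1}, we obtain
\begin{align}
r\leq\frac{4t}{\theta_1}+\frac2{\theta_0}+2M\ln\frac{\theta_1}{\theta_0}+\frac{2M^2\theta_1}\tau\leq CM\big(\ell+\sqrt{t/\tau}\big),
\end{align}
because $\theta_1/\theta_0=16\sqrt{t\max\{1,\tau\}}\leq16n^2$. Finally, $M\leq C\ell^2\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
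We need two elementary facts about a uniform vector $X\in\{-1,1\}^T$. The second is a case of Talagrand's contraction principle~\cite[Section~4.2]{LT91}. We include both proofs.

\begin{lemma}\label{lem:tail}
If $|T|>t\geq4$, then $\Prb\big(X(T)\geq\sqrt{t|T|}/8\big)\geq2e^{-t}$.
\end{lemma}
\begin{proof}
Split $T$ into $j=\lfloor t/4\rfloor\geq t/8$ groups of size at least $|T|/(2j)$. A sum of $s$ signs has fourth moment at most $3s^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt s/2$ with probability at least $3/32$. This happens in every group with probability at least $(3/32)^{t/4}\geq2e^{-t}$, and then $X(T)\geq\sqrt{j|T|/8}\geq\sqrt{t|T|}/8$.
\end{proof}

\begin{lemma}\label{lem:clip}
Let $(u_s)$ be a finite family in $\R^T$, let $u_s\wedge1$ be the coordinatewise minimum with $1$, and let $\Phi$ be convex and nondecreasing. Then $\E\Phi(\max_s\ip{u_s\wedge1}{X})\leq\E\Phi(\max_s\ip{u_s}{X})$.
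\end{lemma}
\begin{proof}
Truncate one coordinate at a time, conditioning on the other signs. It suffices to show that, for reals $b_s,y_s$ and $z_s=\min\{y_s,1\}$,
\begin{align}
\Phi\big(\max_s(b_s+z_s)\big)+\Phi\big(\max_s(b_s-z_s)\big)\leq\Phi\big(\max_s(b_s+y_s)\big)+\Phi\big(\max_s(b_s-y_s)\big).
\end{align}
Let $r$ maximize $b_s-z_s$. If $y_r\leq1$, the inequality holds term by term. Otherwise $z_r=1$, and $b_s+z_s\leq b_r-1+2z_s\leq b_r+1$ for all $s$. The left side then equals $\Phi(b_r+1)+\Phi(b_r-1)$, which by convexity is at most $\Phi(b_r+y_r)+\Phi(b_r-y_r)$.
\end{proof}

Let $k=\kappa(t)$ and $\tau=t/\ell$, and fix a nonempty $T\subseteq[1:n]$. We construct a $\tau$-covert subset of $T$ of cost at most $k$.

Suppose first that $|T|\leq t$. The coordinate vectors indexed by $T$ form a quorum system of strength $\phi(T)$, whose unanimity event has measure $2^{-|T|}\geq e^{-t}$. So $\phi(T)\leq k$, and any covert subset of $T$ will do. From now on assume $|T|>t$, and put $a=\sqrt{t|T|}/8$.

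\emph{Step 1: covers of the cheap sets fluctuate.} Let $\mathcal S=\{S\subseteq T:\phi(S)\leq k\}$. Let $\mathcal U$ be the convex set of families $u=(u_S)_{S\in\mathcal S}$ in $\R^T$ such that $u_S\geq1$ on $S$. For $x\in\{-1,1\}^T$ put $Z_u(x)=\max_{S}\ip{u_S}{x}$, and define
\begin{align}\label{eq:es}
\Gamma(u)=\max_{\nu\leq e^t\mu}\E_\nu Z_u=\min_{z\in\R}\big\{z+e^t\,\E_\mu(Z_u-z)_+\big\}.
\end{align}
The maximum is over probability laws, and the equality is linear programming duality. We claim that $\Gamma(u)\geq a$ for every $u\in\mathcal U$.

By Lemma~\ref{lem:clip} and the second formula in \eqref{eq:es}, replacing each $u_S$ by $u_S\wedge1$ does not increase $\Gamma$. So we may assume $u_S\leq1$, with equality on $S$. Suppose $\Gamma(u)<a$. Then $\mu(Z_u\geq a)<e^{-t}$, since otherwise the uniform law on this event would be admissible in \eqref{eq:es}. By Lemma~\ref{lem:tail}, the event $\{x(T)>Z_u(x)\}$ has measure at least $e^{-t}$. It is the unanimity event of the quorum system $\{\mathbf 1_T-u_S:S\in\mathcal S\}$, whose vectors we extend by zero outside $T$. Any $R\subseteq[1:n]$ with $\phi(R)\leq k$ misses the support of $\mathbf 1_T-u_{R\cap T}$. So this system has strength greater than $k=\kappa(t)$, a contradiction.

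\emph{Step 2: minimax.} Let $\mathcal P$ be the polytope of joint laws of $(X,S)\in\{-1,1\}^T\times\mathcal S$ under which $X$ has law at most $e^t\mu$. Then $\Gamma(u)=\max_{P\in\mathcal P}\E_P\ip{u_S}{X}$. The expectation is bilinear in $(u,P)$ and $\mathcal P$ is compact. By the minimax theorem, there is a single $P\in\mathcal P$ with $\E_P\ip{u_S}{X}\geq a$ for all $u\in\mathcal U$.

Work under this law, and put $V=\E[X\mid S]$, so that $\E\ip{u_S}{V}\geq a$ for all $u\in\mathcal U$. The entries of $u_S$ are unrestricted outside $S$ and unbounded above on $S$. Hence, almost surely, $V$ vanishes outside $S$ and is nonnegative on $S$. Taking $u_S=\mathbf 1_S$, we conclude that
\begin{align}\label{eq:V}
V\in[0,1]^T,\qquad\phi(\operatorname{supp}V)\leq k,\qquad\E\sum_{i\in T}V_i\geq a.
\end{align}

\emph{Step 3: moments of the overlap.} For $I=(i_1,\ldots,i_j)\in T^j$, write $V^I=V_{i_1}\cdots V_{i_j}\in[0,1]$ and $p_I=\E V^I$. Then
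\begin{align}
M_j:=\E\ip{V}{V'}^j=\sum_{I\in T^j}p_I^2,\qquad M_{j+1}=\sum_{I\in T^j}\|\E[V^IV]\|^2=\sum_{I\in T^j}\|\E[V^IX]\|^2.
\end{align}
Terms with $p_I=0$ vanish. If $p_I>0$, reweight $P$ by $V^I/p_I$. Under the new law, $X$ has density at most $e^t/p_I$ with respect to $\mu$, and its mean is $\E[V^IX]/p_I$. By subadditivity of entropy and Pinsker's inequality, the mean of any law $\nu$ on the hypercube has squared norm at most $2D(\nu\|\mu)$. Therefore
\begin{align}
M_{j+1}\leq\sum_{I\in T^j}p_I^2\Big(2t+\ln\frac1{p_I^2}\Big)\leq M_j(2t+j\ell)+M_j\ln\frac1{M_j},
\end{align}
where the second step is Jensen's inequality for a sum of at most $n^j$ terms. The last term is nonpositive if $M_j\geq1$, and is at most $1-M_j$ otherwise. Since $2t+j\ell\geq1$, it follows that $M_{j+1}\leq(2t+j\ell)\max\{M_j,1\}$. Starting from $M_0=1$, induction gives $M_j\leq\prod_{i=0}^{j-1}(2t+i\ell)$. With $\delta=1/(4\ell)$, the binomial series yields
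\begin{align}\label{eq:mgf}
\E e^{\delta\ip{V}{V'}}\leq(1-\delta\ell)^{-2t/\ell}=(16/9)^{\tau}\leq e^\tau.
\end{align}

\emph{Step 4: rounding.} Given $V$, put each $i\in T$ into $S_*$ independently with probability $\sqrt\delta\,V_i$. By \eqref{eq:V}, $\phi(S_*)\leq k$ and $\E|S_*|\geq\sqrt\delta\,a=\sqrt{\tau|T|}/16$. By \eqref{eq:mgf},
\begin{align}
\E\,2^{|S_*\cap S_*'|}=\E\prod_{i\in T}(1+\delta V_iV_i')\leq e^\tau.
\end{align}
So $S_*$ is $\tau$-covert, and $\sigma(\tau)\leq k$. \qed

\section{Proof of Theorem~\ref{thm:vertex}}\label{app:vertex}
Identify the hypercube, and also the subsets of $[1:n]$, with $\mathbb F_2^n$. Since $\emptyset\in\F$, the sumset $A+k\F$ is the set of points within distance $k$ of $A$.

Let $0<\mu(A)\leq\frac12$ and $h=|\partial_\F A|/|A|$, so that $|A+\F|=(1+h)|A|$. Take $A_*\subseteq A$ from Theorem~\ref{thm:tools}(3), and write $\mu(A_*)=e^{-s}$. Then $s\geq\ln(1/\mu(A))\geq\ln2$. Let $k=\rb(s+2)$. Every point outside $A_*+k\F$ is at distance more than $k$ from $A_*$, so these points have measure less than $e^{-s-2}$. Hence
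\begin{align}
(1+h)^ke^{-s}\geq\mu(A_*+k\F)\geq1-e^{-s-2}\geq e^{-s/2},
\end{align}
and $hk\geq s/2$. Theorem~\ref{thm:upper} with $\tau=4/\ell$ gives $k\leq C\ell^3\sqrt s\,\sigma$. This proves the first assertion.

For the second, take $A,B$ of measure at least $e^{-4}$ at distance $r=\rb(4)$. By Theorem~\ref{thm:main}, $r\geq\sigma\geq1$. Put $J=\lfloor(r-1)/2\rfloor$. The sets $A+J\F$ and $B+J\F$ are disjoint, so we may assume that the first has measure at most $\frac12$. The ratios $|A+(j+1)\F|/|A+j\F|$ for $0\leq j\leq J$ have product at most $e^4$, and $J+1\geq r/2$. One of them is therefore at most $e^{8/r}\leq1+C/\sigma$. The corresponding set $A+j\F$ has the required properties. \qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
Put $K=(tm^2)^{1/3}$, so that $t\leq K\leq m$.

\emph{Upper bound.} By Theorem~\ref{thm:upper} with $\tau=t$, it suffices to show $\sigma(t)\leq50K$. Let $T$ be a nonempty graph on the $m$ vertices.

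Suppose that $t|T|\leq K^2$. Let $S$ be a uniformly random set of $s=\lfloor\min\{|T|,\sqrt{t|T|}\}\rfloor$ edges of $T$. Then $\phi(S)\leq2K$, and
\begin{align}
\E\,2^{|S\cap S'|}\leq\sum_j\binom sj\Big(\frac{s}{|T|}\Big)^j\leq e^{s^2/|T|}\leq e^t.
\end{align}
So $S$ is $t$-covert.

Suppose now that $t|T|>K^2$. For a vertex $x$ of degree $d_x$ in $T$, and an edge $f=xy$ of $T$, define
\begin{align}
q_x=\min\Big\{1,\max\Big\{\frac Km,\frac{Kd_x}{|T|}\Big\}\Big\},\qquad q_f=q_xq_y,\qquad p=\frac18\sqrt{\frac t{|T|}},\qquad r_f=\frac p{q_f}.
\end{align}
Then $\sum_xq_x\leq3K$, $q_f\geq K^2/m^2=t/K$, and $r_f\leq\frac18$. Let $U$ contain each vertex $x$ independently with probability $q_x$. With sums running over edges of $T$, put
\begin{align}
L_x=\sum_{f\subseteq U,\,f\ni x}r_f^2,\qquad Y=\sum_{f\subseteq U}q_fr_f^2.
\end{align}
Call $x$ \emph{heavy} if $q_x<1$ and $L_x>\frac12$. If $|U|>50K$ or $Y>t/3$, let $T_U=\emptyset$. Otherwise let $T_U$ consist of the edges of $T$ inside $U$ that have no heavy endpoint. Given $U$, put each $f\in T_U$ into $S$ independently with probability $r_f$. Clearly $\phi(S)\leq50K$.

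To bound $\E|S|$, condition on $f\subseteq U$ for a fixed edge $f$. If $x\in f$ and $q_x<1$, then $q_x\geq Kd_x/|T|$, and so
\begin{align}
\E[L_x\mid f\subseteq U]=r_f^2+\sum_{g\ni x,\,g\neq f}\frac{p^2}{q_xq_g}\leq\frac1{64}+\frac{d_xp^2K}{q_xt}\leq\frac1{32}.
\end{align}
The unconditional mean of $Y$ is $p^2|T|=t/64$. The conditioning affects only edges at an endpoint $x\in f$ with $q_x<1$, and these contribute at most $L_x$ to $Y$. Hence $\E[Y\mid f\subseteq U]\leq t/64+1/16\leq5t/64$. Also $\E[\,|U|\mid f\subseteq U]\leq3K+2\leq5K$. By Markov's inequality,
\begin{align}
\Prb(f\notin T_U\mid f\subseteq U)\leq\frac2{16}+\frac{15}{64}+\frac1{10}<\frac12.
\end{align}
Thus $\E|S|\geq p|T|/2=\sqrt{t|T|}/16$.

To bound the overlap, fix $U$ with $T_U\neq\emptyset$, and let $\xi_x$ be the indicator of $x\in U'$. Then
\begin{align}
\E\big[2^{|S\cap S'|}\mid U,U'\big]=\prod_{f\in T_U\cap T_{U'}}(1+r_f^2)\leq e^{H(\xi)},\qquad H(\xi):=\sum_{xy\in T_U}r_{xy}^2\xi_x\xi_y.
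\end{align}
Let $\E_*$ denote expectation for the law of $\xi$ reweighted in proportion to $e^H$. If $q_x<1$, switching $\xi_x$ from $0$ to $1$ raises $H$ by at most $\frac12$. So under the reweighted law, the probability that $\xi_x=1$ given all the other indicators is at most $e^{1/2}q_x$. This bound is trivially true when $q_x=1$ as well. Hence $\E_*\xi_x\xi_y\leq e\,q_xq_y$. By nonnegativity of relative entropy,
\begin{align}
\ln\E e^{H(\xi)}\leq\E_*H\leq eY\leq et/3\leq t.
\end{align}
Averaging over $U$ shows that $S$ is $t$-covert.

\emph{Lower bound.} Let $T$ be a random graph with independent edges of probability $1/K$. For $1\leq u\leq K$, a fixed set of $u$ vertices spans at least $j=\lceil3u\ln m\rceil$ edges of $T$ with probability at most
\begin{align}
\Big(\frac{eu^2}{2jK}\Big)^j\leq\Big(\frac e{6\ln m}\Big)^j\leq e^{-j}\leq m^{-3u}.
\end{align}
The sum over all such vertex sets is at most $\sum_{u\geq1}m^{-2u}\leq\frac1{15}$. With probability at least $\frac12$, we have $|T|\geq\lfloor\E|T|\rfloor\geq m^2/(8K)=K^2/(8t)$. So we can fix $T$ with $|T|\geq K^2/(8t)$ in which every set of $u\leq K$ vertices spans at most $3u\ln m$ edges.

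Let $a=\frac18\min\{|T|,\sqrt{t|T|}\}\geq K/64$ and $A=\{x:x(T)\geq a\}$. Then $\mu(A)=\mu(-A)\geq e^{-t}$, by Lemma~\ref{lem:tail} if $|T|>t$ and because $2^{-|T|}\geq e^{-t}$ otherwise. A point of $A$ and a point of $-A$ differ on at least $a$ edges of $T$. These edges touch at least $\min\{K,a/(3\ln m)\}\geq K/(192\ln m)$ vertices. Hence $\rb(t)\geq K/(192\ln m)$. \qed

\end{document}
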